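# A Note on the Exact Worst Case in Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

An entropy bound on a class of regression functions limits the error of the least squares estimator. We determine that limit exactly. For sub-Gaussian errors, we find the exact exponent of the worst-case deviation probability, and we show that no other error law guarantees the classical rate. For any errors of finite variance, the risk is bounded in terms of their distortion-rate function. The bound gives the worst-case risk, including its constant, for sub-Gaussian errors and for regular heavier tails. Very large classes are also treated.

*Mathematics Subject Classification:* 62G08, 62J02, 60F10, 94A34.
*Keywords & Phrases:* least squares, metric entropy, exact constants, heavy tails.

## 1. Introduction

How large can the error of least squares be if only the entropy of the model is known? Consider

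$$y_i=g_0(x_i)+\epsilon_i,\quad i=1,\dots,n,\qquad g_0\in\mathcal G,$$

with i.i.d. errors of mean zero and variance $0<\sigma^2<\infty$. Let $\hat g_n$ be a measurable least squares estimator over $\mathcal G$, and let $\|\cdot\|_n$ be the empirical $L^2$-norm. Van de Geer (1986, Theorem 2.4) assumed sub-Gaussian errors and local $\delta$-entropy of order $\delta^{-\nu}$, $\nu<2$. She proved that, for some $M'>0$ and all large $L$ and $n$,

$$\mathbb P\big(\|\hat g_n-g_0\|_n\ge Ln^{-1/(2+\nu)}\big)\le\exp\big(-M'L^2n^{\nu/(2+\nu)}\big).\tag{1.1}$$

Van de Geer (1990) treats general entropy functions. Birgé and Massart (1993) obtain the rate $n^{-1/(2\nu)}$ for $\nu>2$. Han and Wellner (2019) and Kuchibhotla and Patra (2022) allow heavy tails, for random designs and uniformly bounded classes, under stronger notions of entropy. These results concern orders of magnitude. Chatterjee (2014) locates the error precisely for a given convex class and normal errors, in terms of Gaussian widths.

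We prove three improvements of (1.1), which to our knowledge are new.

* The bound becomes an asymptotic equality: the worst-case probability has an explicit exponent at every level $L$. Moreover, sub-Gaussian errors are necessary for the rate (Theorem 2.5).
* A finite-sample risk bound holds for every entropy function and every error law of finite variance (Theorem 2.2).
* That bound is asymptotically attained, constant included, for all sub-Gaussian laws and for Laplace, Student and similar laws, up to a critical value of $\nu$. Above this value it has the right order, and the right constant for normal errors (Theorem 2.7).

The main tool is the deterministic Lemma 2.1. It replaces the telescoping sum of chaining by a martingale of random roundings.

Several ideas are borrowed. Removing a bias by randomization is familiar from Rhee and Glynn (2015). Suprema with a negative quadratic term are used by Liang, Rakhlin and Sridharan (2015) and Mourtada (2023). Integrals of penalized infima occur in Liu (2025), and related functionals in van Handel (2018). Zadik (2026) and the preprints [18, 19] compare Gaussian widths with integrated Bayes risks, with explicit and partly optimal constants. We claim no novelty for bounds on Gaussian widths. Our lower bounds adapt random coding, the hierarchical model of Derrida (1985), and successive refinement (Equitz and Cover (1991)).

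We now fix notation. The design points are nonrandom and distinct. The upper bounds do not need distinctness, and they apply conditionally to random designs independent of the errors. Functions are identified with vectors in $\mathbb R^n$, with inner product $(f,g)_n=n^{-1}\sum f_ig_i$. After a translation, $g_0=0$. Comparing the fits of $\hat g_n$ and $0$ gives

$$\|\hat g_n\|_n^2\le2(\epsilon,\hat g_n)_n.\tag{1.2}$$

Let $H(\delta,T)$ be the logarithm of the least number of closed $\delta$-balls, with arbitrary centres, that cover $T$. Write $B(\rho)=\{g\in\mathcal G:\|g\|_n\le\rho\}$. The *local* entropy condition is

$$H(\delta,B(\rho))\le\delta^{-\nu}\psi(\rho/\delta),\qquad 0<\delta\le\delta_0,\quad\rho>\delta,\tag{1.3}$$

where $\psi:[1,\infty)\to(0,\infty)$ is nondecreasing and $\psi(z)=O(\log z)$ as $z\to\infty$. Van de Geer's condition corresponds to $\psi(z)=M(\log2)\max(j_0,\lceil\log_2z\rceil)$. The *global* condition is

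$$H(\delta,\mathcal G)\le M\delta^{-\nu},\qquad\delta>0.\tag{1.4}$$

Two characteristics of the error law will appear:

$$\tau^2=\sup_{s\ne0}\frac{2\log\mathbb Ee^{s\epsilon_1}}{s^2},\qquad \kappa(R)=\sup\big\{\mathbb E(\mathbb E[\epsilon_1|U])^2:\ I(\epsilon_1;U)\le R\big\}.$$

Here $U$ takes finitely many values and $I$ is mutual information. The errors are sub-Gaussian exactly when $\tau<\infty$. The function $\sigma^2-\kappa$ is Shannon's distortion-rate function.

Clearly $\kappa$ is nondecreasing and at most $\sigma^2$. Mixing two choices of $U$ shows that it is concave. For normal errors it equals $\kappa_\sigma(R)=\sigma^2(1-e^{-2R})$ (Cover and Thomas (2006, Chapter 10)). Finally,

$$\kappa(R)\le2\tau^2R.\tag{1.5}$$

To see this, apply the inequality $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$ to $f=s\epsilon_1$ and each conditional law $P'$ given $U$. Then optimize over $s$ and average.

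## 2. Main results

For finite $A\subset\mathbb R^n$, put $W(\xi,A)=\max_{a\in A}\{2(\xi,a)_n-\|a\|_n^2\}$. For nonempty bounded $T$ and $\theta>0$, put

$$Z_\theta(\xi,T)=\sup_{t\in T}\{2(\xi,t)_n-\theta\|t\|_n^2\}.$$

**Lemma 2.1:** *Let $T$ be finite and $\theta=\lambda_0<\dots<\lambda_m<\lambda_{m+1}=\infty$. For $1\le k\le m$, let $S_k$ be a finite $d_k$-covering set of $T$, and put $S_{m+1}=T$. There are sets $A_k$ with $|A_k|\le|S_k|$ such that, for all $\xi\in\mathbb R^n$,*

$$Z_\theta(\xi,T)\le\sum_{k=1}^{m+1}\Big(\frac1{\lambda_{k-1}}-\frac1{\lambda_k}\Big)W(\xi,A_k)+\sum_{k=1}^m(\lambda_k-\lambda_{k-1})d_k^2 .$$

**Proof:** Let $\pi_k:\mathbb R^n\to S_k$ be a nearest-point map, and define

$$\Phi_k(y)=\pi_k(y)+\frac{\lambda_k}{\lambda_{k-1}}\big(y-\pi_k(y)\big).$$

Fix $t\in T$ and start from $Y_m=t$. For $k=m,\dots,1$, toss an independent coin. With probability $\lambda_{k-1}/\lambda_k$, set $Y_{k-1}=\Phi_k(Y_k)$. Otherwise *round*, by setting $Y_{k-1}=\pi_k(Y_k)$.

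Given $Y_k$, the step $Y_{k-1}-Y_k$ has mean zero and mean squared norm

$$(\lambda_k/\lambda_{k-1}-1)\,\|Y_k-\pi_k(Y_k)\|_n^2.$$

In particular, $\mathbb EY_k=t$. With $\Delta_k=\mathbb E\|Y_k-t\|_n^2$, we therefore have

$$\mathbb E\|Y_k-\pi_k(Y_k)\|_n^2\le\mathbb E\|Y_k-\pi_k(t)\|_n^2\le\Delta_k+d_k^2.$$

It follows that $\lambda_{k-1}\Delta_{k-1}\le\lambda_k\Delta_k+(\lambda_k-\lambda_{k-1})d_k^2$. Since $\Delta_m=0$,

$$\theta\Delta_0\le\sum_{k=1}^m(\lambda_k-\lambda_{k-1})d_k^2.$$

Let $k^*$ be the smallest index at which we rounded, with $k^*=m+1$ if we never did. Then $\mathbb P(k^*=k)=\theta(1/\lambda_{k-1}-1/\lambda_k)$. On this event, $\theta Y_0$ lies in

$$A_k=\theta\,\Phi_1\circ\dots\circ\Phi_{k-1}(S_k),$$

a set that does not depend on $t$. The lemma now follows from the identity

$$2(\xi,t)_n-\theta\|t\|_n^2=\theta^{-1}\mathbb E\big[2(\xi,\theta Y_0)_n-\|\theta Y_0\|_n^2\big]+\theta\Delta_0.\qquad\square$$

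**Theorem 2.2:** *For every class $\mathcal G$ bounded in $\|\cdot\|_n$ and every $0<\theta<1$,*

$$\mathbb E\|\hat g_n\|_n^2\le\frac1{1-\theta}\int_\theta^\infty\inf_{\delta>0}\Big\{\delta^2+\frac{\kappa(H(\delta,\mathcal G)/n)}{\lambda^2}\Big\}\,d\lambda.\tag{2.1}$$

*If $\tau<\infty$, then for every nonempty bounded $T$,*

$$\frac{2\tau^2}{n\theta}\log\mathbb E\exp\Big(\frac{n\theta Z_\theta(\epsilon,T)}{2\tau^2}\Big)\le\int_\theta^\infty\inf_{\delta>0}\Big\{\delta^2+\frac{2\tau^2H(\delta,T)}{n\lambda^2}\Big\}\,d\lambda.\tag{2.2}$$

**Proof:** By (1.2), $(1-\theta)\|\hat g_n\|_n^2\le Z_\theta(\epsilon,\mathcal G)$. For (2.1) it thus suffices to bound $\mathbb EZ_\theta(\epsilon,T)$. By separability and monotone convergence, we may take $T$ finite in both assertions.

Let $U$ be the first maximizer in $W(\epsilon,A)$, in a fixed ordering of $A$. Independence gives $\sum_iI(\epsilon_i;U)\le I(\epsilon;U)\le\log|A|$. By concavity,

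$$\mathbb EW(\epsilon,A)\le\mathbb E\|\mathbb E[\epsilon|U]\|_n^2\le\frac1n\sum_i\kappa(I(\epsilon_i;U))\le\kappa\Big(\frac{\log|A|}n\Big).$$

If $\tau<\infty$, bounding a maximum by a sum also gives $\mathbb E\exp(nW(\epsilon,A)/2\tau^2)\le|A|$.

Apply Lemma 2.1 with minimal covering sets. For (2.1), take expectations. For (2.2), use Hölder's inequality with the weights $\theta(1/\lambda_{k-1}-1/\lambda_k)$, whose sum is one. In either case, the quantity to be bounded is at most

$$\sum_{k=1}^m(\lambda_k-\lambda_{k-1})\Big\{d_k^2+\frac{h(d_k)}{\lambda_{k-1}\lambda_k}\Big\}+\frac C{\lambda_m}.$$

Here $h(\delta)$ is $\kappa(H(\delta,T)/n)$ or $2\tau^2H(\delta,T)/n$ respectively, and $C$ does not depend on $m$.

Take $\lambda_k=\theta\zeta^k$ with $\zeta>1$, and optimize each $d_k$. The function $\inf_\delta\{\delta^2+h(\delta)/\lambda^2\}$ is nonincreasing in $\lambda$, so the sum is at most $\zeta$ times its integral over $[\theta,\infty)$. Let $m\to\infty$ and then $\zeta\downarrow1$. □

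To build classes that attain these bounds, we need a second description of the integrals.

**Lemma 2.3:** *Let $f:(0,\infty)\to[0,\infty)$ be nonincreasing, bounded away from zero on $(0,V)$, and zero on $[V,\infty)$. Suppose that $K(\lambda)=\inf_{v>0}\{v+f(v)/\lambda^2\}$ is integrable on $(0,\infty)$. Then there is a nonincreasing $\ell:(0,V]\to(0,\infty)$ such that*

$$\int_v^V\ell^2\le f(v)\quad(0<v\le V),\qquad\int_0^\infty K=2\int_0^V\ell,$$

*and, for $\theta>0$,*

$$\int_\theta^\infty K=2\int_0^V\max(\theta,\ell)-\theta V-\frac1\theta\int_0^V(\theta^2-\ell^2)_+ .\tag{2.3}$$

**Proof:** Let $\bar f$ be the greatest convex minorant of $f$, and let $-\ell^2$ be its left derivative. Then $\bar f(v)=\int_v^V\ell^2$. Also $\bar f(v)\ge c(V-v)$ for some $c>0$, so $\ell(V)>0$.

The functions $f$ and $\bar f$ have the same affine minorants, and hence the same $K$. Since $\ell$ is nonincreasing,

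$$K(\lambda)=\inf_{0<v\le V}\Big\{v+\lambda^{-2}\int_v^V\ell^2\Big\}=\int_0^V\min(1,\ell^2/\lambda^2).$$

Integrate over $\lambda$ and use Fubini's theorem. □

We shall use a discrete version of $\ell$. For $m\ge2$, put

$$v_k=V\Big(1-\frac km\Big),\qquad\ell_1=0,\qquad\ell_k=\Big(1-\frac1m\Big)\ell(v_{k-2})\quad(2\le k\le m),\qquad F_k=\frac Vm\sum_{j\le k}\ell_j^2.$$

By monotonicity,

$$F_k\le(1-1/m)^2f(v)\qquad\text{for }0<v\le v_{k-1}.\tag{2.4}$$

Fix $v\in(0,V)$, choose $k$ with $v_k\le v<v_{k-1}$, and let $m\to\infty$. Then $\ell_k\le\ell(v)$, and $\ell_k\to\ell(v)$ for almost every $v$. Both $F_{k-1}$ and $F_k$ tend to $\int_v^V\ell^2>0$. By dominated convergence, the averages over $k$ used below tend to the corresponding averages over $(0,V)$.

Now let $\mathcal C$ be a finite set of orthonormal $m$-tuples. The *layered class* with scale $s$ is

$$\mathcal G=\{0\}\cup\big\{s\sqrt{V/m}\,(c_1+\dots+c_m):\ (c_1,\dots,c_m)\in\mathcal C\big\}.$$

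Let $N_k$ be the number of distinct initial segments $(c_1,\dots,c_k)$. Using zero and the partial sums as centres, we find

$$H(s\sqrt v,\mathcal G)\le\log(N_k+1)\quad(v\ge v_k),\qquad H(s\sqrt v,\mathcal G)=0\quad(v\ge V).\tag{2.5}$$

Suppose that some tuple satisfies

$$(\epsilon,c_k)_n\ge s\sqrt{V/m}\,z_k\ \text{ for all }k,\qquad\text{where }\ \frac1m\sum_kz_k>\frac12.\tag{2.6}$$

Then its member of $\mathcal G$ fits strictly better than $0$. Every least squares estimator therefore has norm $s\sqrt V$.

The next lemma supplies one layer.

**Lemma 2.4:** *Fix $m$, $0<\tau'<\tau\le\infty$, $z>0$ and $0\le h\le z^2/2$. Let $D\to\infty$ with $D=o(n)$. On any block of $\lfloor n/m\rfloor$ coordinates, there is a set $C$ of at most $e^{hD}$ unit vectors such that*

$$\mathbb P\Big(\max_{c\in C}(\epsilon,c)_n\ge\tau'z\sqrt{D/n}\Big)\ge(1-o(1))\,e^{-D(z^2/2-h)}.$$

**Proof:** Changing signs if necessary, choose $s>0$ with $\log\mathbb Ee^{s\epsilon_1}>\tau'^2s^2/2$. Let $x^B$ denote $x$ clipped to $[-B,B]$, and put

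$$w(x)=\frac{e^{sx^B}}{\mathbb Ee^{s\epsilon_1^B}},\qquad\mu=\mathbb E\,\epsilon_1w(\epsilon_1),\qquad\beta=\mathbb E\,w(\epsilon_1)\log w(\epsilon_1).$$

Then

$$s\mu-\beta=\log\mathbb Ee^{s\epsilon_1^B}+s\,\mathbb E(\epsilon_1-\epsilon_1^B)w(\epsilon_1).$$

As $B\to\infty$, the first term has lower limit greater than $\tau'^2s^2/2$, by Fatou's lemma. The second has nonnegative lower limit, because eventually $w\le1$ on $(-\infty,-B)$. Fix $B$ so large that $s\mu>\beta+\tau'^2s^2/2$. This implies $\mu>\tau'\sqrt{2\beta}$. Choose $\mu'<\mu$ and $\beta'>\beta$ with $\mu'>\tau'\sqrt{2\beta'}$.

Within the block, form $l=\lceil D(\tau'z/\mu')^2\rceil$ disjoint groups of a common size tending to infinity. A *transversal* consists of one index from each group. Call it *good* if its errors sum to at least $l\mu'$. Its indicator, multiplied by $\sqrt{n/l}$, is then a unit vector with the required inner product.

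Given the errors, select an index $i$ from each group with probability proportional to $w(\epsilon_i)$. Let $\bar w$ be the average of $w(\epsilon_j)$ over that group. Unconditionally, the pairs $(\epsilon_i,\log(w(\epsilon_i)/\bar w))$ are i.i.d. across groups. Their variances stay bounded, since $w$ is bounded away from $0$ and $\infty$. Their means tend to $(\mu,\beta)$, since $\bar w\to1$ in probability.

By Chebyshev's inequality, with probability tending to one, the selected transversal is good and has likelihood ratio at most $e^{l\beta'}$ relative to uniform selection. Hence, with probability tending to one, the fraction of good transversals is at least

$$\tfrac12e^{-l\beta'}\ge De^{-Dz^2/2}.$$

Draw $\lfloor e^{hD}\rfloor$ uniform transversals, independently of each other and of the errors. Put $y=e^{-D(z^2/2-h)}\le1$. At least one is good with probability at least $(1-o(1))(1-e^{-Dy/2})$, and by concavity $1-e^{-Dy/2}\ge(1-e^{-D/2})y$. Some fixed outcome of the draw does at least as well. □

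We can now give the exact form of (1.1). For $0<\nu<2$ and $L>0$, define

$$K_L(\lambda)=\min\Big\{L^2,\ \inf_{0<u<L}\Big[u^2+\frac{2\psi(L/u)}{\lambda^2u^\nu}\Big]\Big\},$$

$$J(L)=\sup_{0<\theta<1}\frac\theta2\Big[(1-\theta)L^2-\int_\theta^\infty K_L\Big],\qquad L_*=\Big(\int_0^\infty K_1\Big)^{2/(2+\nu)}.$$

The integrals are finite, because $K_L(\lambda)=O(\lambda^{-4/(2+\nu')})$ for any $\nu'\in(\nu,2)$. Rescaling $u$ gives

$$K_L(\lambda)=L^2K_1(L^{1+\nu/2}\lambda).\tag{2.7}$$

Thus $\int_0^\infty K_L-L^2$ has the sign of $L_*-L$. Since $K_L\le L^2$, it follows that $J(L)=0$ for $L\le L_*$ and $J(L)>0$ for $L>L_*$.

**Theorem 2.5:** *Let $0<\nu<2$. Let $P_n(r)$ be the supremum of $\mathbb P(\|\hat g_n-g_0\|_n\ge r)$ over all classes satisfying (1.3).*

*(i) Suppose $\tau<\infty$, and put $\delta_n=(\tau^2/n)^{1/(2+\nu)}$. Then, for every $L>0$,*

$$\lim_{n\to\infty}\delta_n^{\nu}\log P_n(L\delta_n)=-J(L).$$

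*Moreover, $P_n(L\delta_n)\to1$ for $L<L_*$.*

*(ii) If $\tau=\infty$, then $P_n(Ln^{-1/(2+\nu)})\to1$ for every $L>0$.*

**Proof:** In (i), write $D=\delta_n^{-\nu}=n\delta_n^2/\tau^2$.

*Upper bound.* We may assume $J(L)>0$. Fix $\theta$ such that $A=L^{-2}\int_\theta^\infty K_L<1-\theta$. Note that $A>0$. We claim that, for large $n$ and all $r\ge L$, the right side of (2.2) for $T=B(r\delta_n)$ is at most $Ar^2\delta_n^2$.

For $r>1$, use only $\delta=u\delta_n$ with $u\le1$. We have $u^{-\nu}\psi(r/u)\le C(1+\log r)u^{-\nu'}$ with $\nu'<2$, so the integral is at most $C'(1+\log r)\delta_n^2$. This proves the claim for all $r$ above a fixed $r_0$.

For $L\le r\le r_0$, the restriction $\delta\le\delta_0$ is eventually immaterial. The integral is then at most $\delta_n^2\int_\theta^\infty K_r$. By (2.7), $K_r/r^2\le K_L/L^2$, and the claim follows.

Take $\zeta>1$ with $A\zeta^2<1-\theta$. By (1.2), (2.2) and Markov's inequality, for all $r\ge L$,

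$$\mathbb P\big(r\delta_n\le\|\hat g_n\|_n\le\zeta r\delta_n\big)\le\exp\big(-\tfrac12D\theta r^2(1-\theta-A\zeta^2)\big).\tag{2.8}$$

Sum over $r=L\zeta^j$, $j\ge0$. For large $n$, the sum is at most twice its first term. Let $n\to\infty$, then $\zeta\downarrow1$, and optimize over $\theta$.

*Lower bound.* Apply Lemma 2.3 with $V=L^2$ and $f(v)=2v^{-\nu/2}\psi(L/\sqrt v)$ on $(0,V)$. Then $K=K_L$. Put

$$G(\theta)=\frac1V\int_0^V\max(\theta,\ell),\qquad X(\theta)=\frac12\int_0^V(\theta^2-\ell^2)_+ .$$

Let $\theta>0$ satisfy $G(\theta)>1/2$. Take $m$ disjoint blocks, and apply Lemma 2.4 on block $k$ with

$$z=\sqrt{V/m}\,\max(\theta,\ell_k),\qquad h=V\ell_k^2/(2m).$$

Let $\mathcal C$ be the product of the resulting sets, and form the layered class with scale $\delta_n$. Then $\log N_k\le DF_k/2$. By (2.4) and (2.5), for large $n$,

$$H(\delta_n\sqrt v,\mathcal G)\le Df(v)/2\qquad\text{for all }v>0.\tag{2.9}$$

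Since $B(\rho)=\{0\}$ for $\rho<L\delta_n$ and $\psi$ is nondecreasing, (1.3) holds.

Put $z_k=(\tau'/\tau)\max(\theta,\ell_k)$. Their average exceeds $1/2$ when $m$ is large and $\tau'$ is close to $\tau$. The blocks are independent, so (2.6) has probability at least

$$(1-o(1))\exp\Big(-\frac{DV}{2m}\sum_k(\theta^2-\ell_k^2)_+\Big).$$

Letting $n\to\infty$ and then $m\to\infty$ gives $\liminf D^{-1}\log P_n(L\delta_n)\ge-X(\theta)$.

If $L\ge L_*$, then $G(0)\le1/2$. The function $G$ is continuous, constant near zero, and at least $\theta$. The equation $G(\theta)=1/2$ therefore has a largest solution $\theta_0\in(0,1/2]$. By (2.3),

$$X(\theta_0)=\frac{\theta_0}2\Big[(1-\theta_0)L^2-\int_{\theta_0}^\infty K_L\Big]\le J(L).$$

Letting $\theta\downarrow\theta_0$ proves the lower bound.

If $L<L_*$, then $G(0)>1/2$, and we use the construction with $\theta=0$. On the first block take any one unit vector $c_1$, for which $(\epsilon,c_1)_n=O_P(n^{-1/2})=o_P(\delta_n)$. On the other blocks $h=z^2/2$. Hence (2.6) holds with probability tending to one, with a slightly negative $z_1$.

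If $\tau=\infty$, this last argument works with any finite number in place of $\tau$. Taking that number large proves (ii). □

By (2.7), $J(L)/L^2\to1/8$ as $L\to\infty$. Together with the uniform bound (2.8), this shows that $M'$ in (1.1) can be any positive number below $1/(8\tau^2)$, and no number above it.

Part (ii) raises the question of what replaces the classical rate. Let $Q(u)=\inf\{b\ge0:\mathbb P(|\epsilon_1|>b)\le u\}$. We consider two types of errors, and attach to each an index $a$ and a function $\phi$.

**(S)** The errors are sub-Gaussian. Put $a=1$ and $\phi(R)=2\tau^2R$.

**(H)** The function $Q^2$ varies regularly at zero with index $a-1$, where $0<a\le1$. In addition, $\omega(u)=Q(u)^2/\log(1/u)$ is asymptotic to a function that increases to infinity as $u\downarrow0$. Put

$$\phi(R)=\int_0^{R/\log(1/R)}Q(u)^2\,du\quad(R\le1/e),\qquad\phi(R)=\phi(1/e)\quad(R>1/e).$$

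The condition on $\omega$ is automatic when $a<1$. Karamata's theorem gives $\int_0^pQ^2\sim pQ(p)^2/a$, so $\phi$ varies regularly at zero with index $a$. Potter's bounds give $\phi(xR)\le Cx^{a'}\phi(R)$ for $x\ge1$, whenever $a'>a$. For these facts, see Bingham, Goldie and Teugels (1987, Section 1.5).

**Lemma 2.6:** *Under (S) or (H), $\kappa(R)\le(1+o(1))\phi(R)$ as $R\downarrow0$.*

**Proof:** Under (S), this is (1.5). Under (H), put $p=R/\log(1/R)$ and $b=Q(p)$. Let $\epsilon'$ be $\epsilon_1$ clipped to $[-b,b]$, and let $\epsilon''=\epsilon_1-\epsilon'$. Since $2b|\epsilon''|+\epsilon''^2=(\epsilon_1^2-b^2)_+$, every $U$ satisfies

$$\mathbb E(\mathbb E[\epsilon_1|U])^2\le\operatorname{Var}\mathbb E[\epsilon'|U]+(\mathbb E\epsilon')^2+\mathbb E(\epsilon_1^2-b^2)_+.\tag{2.10}$$

The last term equals $\phi(R)-pb^2$. The middle term is $(\mathbb E\epsilon'')^2\le p\,\mathbb E\epsilon''^2\le p\,\phi(R)$.

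For the first term, fix $\eta>0$ and put $B=(1+2\eta)\omega(p)$, which tends to infinity. For small $p$, we have $\omega(u)\le(1+\eta)\omega(p)$ on $[p,1/2]$. Also, $|\epsilon'|$ has the law of $Q(\max(u,p))$ with $u$ uniform. Therefore

$$\mathbb Ee^{\epsilon'^2/B}\le\int_0^1\min(u,\tfrac12)^{-(1+\eta)/(1+2\eta)}\,du=C_\eta<\infty.$$

Let $Y=(\epsilon'-\mathbb E\epsilon')/\sqrt B$. From $x\epsilon'/\sqrt B\le x^2/4+\epsilon'^2/B$ we get, for small $p$,

$$\log\mathbb Ee^{xY}\le x^2/4+\log C_\eta+|x|.$$

This is at most $(1+\eta)x^2/4$ when $|x|\ge x_0(\eta)$. For $|x|\le x_0$,

$$\log\mathbb Ee^{xY}\le\tfrac12x^2\,\mathbb EY^2e^{x_0|Y|}\le\tfrac12x^2(\sigma^2/B)^{1/2}\big(\mathbb EY^2e^{2x_0|Y|}\big)^{1/2}=o(1)\,x^2.$$

Thus $\log\mathbb Ee^{xY}\le(1+\eta)x^2/4$ for all $x$, once $p$ is small. If $I(\epsilon_1;U)\le R$, the argument for (1.5) now gives

$$\operatorname{Var}\mathbb E[\epsilon'|U]\le(1+\eta)BR\le(1+\eta)(1+2\eta)\,pb^2.$$

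Insert this in (2.10), and note that $pb^2\le\phi(R)$. □

**Theorem 2.7:** *Assume (S) or (H). Let $M,\nu>0$ and $\gamma=a\nu$. Let $\mathcal R_n$ be the supremum of $\mathbb E\|\hat g_n-g_0\|_n^2$ over all classes satisfying (1.4).*

*(i) If $\gamma<2$ and $r_n$ solves $r_n^2=\phi(Mr_n^{-\nu}/n)$, then*

$$\mathcal R_n\sim C_\gamma r_n^2,\qquad C_\gamma=\Big(1+\frac2\gamma\Big)\Big(\frac{8\gamma}{(2-\gamma)^2}\Big)^{2/(2+\gamma)}.$$

*(ii) If $\gamma>2$, then $\Gamma(\kappa_\sigma)-o(1)\le n^{1/\nu}\mathcal R_n\le\Gamma(\kappa)<\infty$, where*

$$\Gamma(\kappa)=\int_0^\infty\inf_{v>0}\big\{v+\lambda^{-2}\kappa(Mv^{-\nu/2})\big\}\,d\lambda.$$

*In particular, $\mathcal R_n\sim\Gamma(\kappa_\sigma)n^{-1/\nu}$ for normal errors and $\nu>2$.*

**Proof:** (i) Put $R_n=Mr_n^{-\nu}/n$. Since $\phi(R_n)R_n^{2/\nu}=(M/n)^{2/\nu}$, both $R_n$ and $r_n$ tend to zero. Define

$$K^\circ(\lambda)=\inf_{v>0}\{v+\lambda^{-2}v^{-\gamma/2}\}=\Big(1+\frac2\gamma\Big)\Big(\frac\gamma{2\lambda^2}\Big)^{2/(2+\gamma)}.$$

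For $\theta=(2-\gamma)/4$, direct calculation gives $K^\circ(\theta)=C_\gamma$ and $\int_\theta^\infty K^\circ=(1-\theta)C_\gamma$. Consequently,

$$\int_0^\infty\min(V,K^\circ)>V\quad\text{if and only if}\quad V<C_\gamma.\tag{2.11}$$

*Upper bound.* By (2.1),

$$\frac{\mathcal R_n}{r_n^2}\le\frac1{1-\theta}\int_\theta^\infty\inf_{v>0}\Big\{v+\frac{\kappa(R_nv^{-\nu/2})}{\lambda^2\phi(R_n)}\Big\}\,d\lambda.$$

By Lemma 2.6 and regular variation, the upper limit of the integrand is at most $K^\circ(\lambda)$. To dominate it, restrict to $v\le1$, and use $\kappa\le C\phi$ and Potter's bound with $a<a'<2/\nu$. This gives the integrable bound $C'\lambda^{-4/(2+a'\nu)}$ on $[\theta,\infty)$. Fatou's lemma yields $\limsup\mathcal R_n/r_n^2\le C_\gamma$.

*Lower bound under (S).* Use Theorem 2.5 with $\psi\equiv M$. By (2.9), the classes constructed there satisfy (1.4). With $\alpha=(2M)^{2/(2+\nu)}$, we have $r_n^2=\alpha\delta_n^2$ and $K_L=\min(L^2,\alpha K^\circ)$. Hence $L_*^2\delta_n^2=C_\gamma r_n^2$ by (2.11). Let $L\uparrow L_*$.

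*Lower bound under (H).* Fix $V<C_\gamma$, and apply Lemma 2.3 with $f(v)=v^{-\gamma/2}$ on $(0,V)$. Then $K=\min(V,K^\circ)$, so $V^{-1}\int_0^V\ell>1/2$. We can therefore fix $m$ so large that the numbers

$$z_1=0,\qquad z_k=\ell_k(F_{k-1}/F_k)^{(1-a)/(2a)}\quad(k\ge2)$$

have average greater than $1/2$.

Put $p_n=R_n/\log(1/R_n)$ and $j_k=\lfloor np_nF_k^{1/a}\rfloor$. Since $nR_n=M\phi(R_n)^{-\nu/2}$ grows at least as a power of $1/R_n$, we have $np_n\to\infty$.

Let $\mathcal C$ consist of all tuples of unit vectors with disjoint supports of the following form. The first vector is $c_1=(\sqrt n,0,\dots,0)$. For $k\ge2$, the vector $c_k$ has $j_k-j_{k-1}$ nonzero entries of equal modulus. Then $N_1=1$ and, for $k\ge2$,

$$\log N_k\le j_k\log(2emn/j_k)=(1+o(1))\,nR_nF_k^{1/a}.$$

By (2.4) and (2.5), the layered class with scale $r_n$ satisfies (1.4) for large $n$.

Arrange $|\epsilon_2|,\dots,|\epsilon_n|$ in decreasing order as $e_1\ge e_2\ge\cdots$. For $k\ge2$ and $\eta>0$, a binomial count shows that $e_{j_k}\ge Q((1+\eta)j_k/n)$ with probability tending to one. By regular variation, $e_{j_k}\ge(1-o_P(1))Q(j_k/n)$.

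Choose $c_k$ on the coordinates of ranks $j_{k-1}+1,\dots,j_k$, with the signs of the errors. Then $(\epsilon,c_k)_n\ge0$. Using $p_nQ(p_n)^2\sim ar_n^2$, we obtain

$$\frac{(\epsilon,c_k)_n^2}{r_n^2}\ge\frac{(j_k-j_{k-1})e_{j_k}^2}{nr_n^2}\ge a\big(F_k^{1/a}-F_{k-1}^{1/a}\big)F_k^{1-1/a}-o_P(1)\ge\frac Vmz_k^2-o_P(1).$$

The last step uses the convexity of $x^{1/a}$. Also $(\epsilon,c_1)_n=o_P(r_n)$, since $nr_n^2\to\infty$. So (2.6), with slightly smaller $z_k$, holds with probability tending to one. Hence $\liminf\mathcal R_n/r_n^2\ge V$. Let $V\uparrow C_\gamma$.

(ii) Put $s=n^{-1/\nu}$. In (2.1), substitute $\delta=s\sqrt v$, rescale $\lambda$ by $s$, and let $\theta\downarrow0$. This gives $\mathcal R_n\le s\Gamma(\kappa)$. The integrand of $\Gamma(\kappa)$ is at most $\sigma^2/\lambda^2$. For $2/\nu<a'<a$, we have $\kappa(R)\le CR^{a'}$, so the integrand is also $O(\lambda^{-4/(2+a'\nu)})$. Thus $\Gamma(\kappa)<\infty$.

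For the lower bound, fix $0<b<\Gamma(\kappa_\sigma)$. Apply Lemma 2.3 with $f(v)=\kappa_\sigma(Mv^{-\nu/2})$ on $(0,V)$. As $V\to\infty$, $\int_0^\infty K$ increases to $\Gamma(\kappa_\sigma)$. We can thus fix $V$ and $m$ with $(2V/m)\sum_k\ell_k>b$. Define $h_k$ by $\kappa_\sigma(h_k)=F_k$.

Build $\mathcal C$ at random, independently of the errors, starting from the same $c_1$. Extend each segment $(c_1,\dots,c_{k-1})$ by $\lfloor e^{n(h_k-h_{k-1})}\rfloor$ independent uniform unit vectors from its orthogonal complement. Form the layered class with scale $s$, but change the coefficient of $c_1$ in each nonzero member to $\sqrt{bs}$.

For large $n$, this class satisfies (1.4). For $\delta<s\sqrt V$, this follows from (2.4) and the first bound in (2.5), which remains valid. For larger $\delta$, two balls suffice, and one suffices once $\delta\ge2\sqrt{bs}$.

A spherical cap with cosine $\sqrt x$, $0<x<1$, in dimension $n-O(1)$ has normalized measure $(1-x)^{n/2}e^{o(n)}$. Hence the largest cosine between a given vector in the complement and the extensions at stage $k$ tends in probability to $(1-e^{-2(h_k-h_{k-1})})^{1/2}$.

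Choose each $c_k$ in turn to maximize $(\epsilon,c_k)_n$. Since $\|\epsilon\|_n^2\to\sigma^2$, induction shows that the squared distance from $\epsilon$ to the span of $c_1,\dots,c_k$ tends in probability to $\sigma^2e^{-2h_k}$. It also shows that

$$(\epsilon,c_k)_n\to\sqrt{F_k-F_{k-1}}=\sqrt{V/m}\,\ell_k.$$

The term in $c_1$ contributes only $O_P(\sqrt{s/n})=o_P(s)$ to the inner product with $\epsilon$. The resulting member $g$ therefore satisfies

$$2(\epsilon,g)_n=s\Big(\frac{2V}m\sum_k\ell_k+o_P(1)\Big),\qquad\|g\|_n^2=bs+O(s^2).$$

So $\|\hat g_n\|_n^2\ge bs$ with probability tending to one. Fix, for each $n$, an outcome of $\mathcal C$ that does at least as well, and let $b\uparrow\Gamma(\kappa_\sigma)$. □

The extremal classes are finite and depend on $n$. The theorems describe exactly what an entropy condition guarantees, and a particular class may behave better. We have not determined the asymptotics at $\gamma=2$, or the exact constant for non-normal errors when $\gamma>2$.

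## 3. Applications

### 3.1. Sub-Gaussian errors

For $0<\nu<2$, Theorem 2.7 gives

$$\mathcal R_n\sim C_\nu\Big(\frac{2\tau^2M}n\Big)^{2/(2+\nu)}.$$

The error law enters through $\tau$, which may exceed $\sigma$. A normal approximation then understates the worst-case risk, even to first order.

For example, $C_1=12$. The upper bound in Theorem 2.7(i) uses (1.4) only for small $\delta$. The functions on $[0,1]$ bounded by one and with Lipschitz constant one have sup-norm entropy $(\log2+o(1))/\delta$ (Kolmogorov and Tihomirov (1959)). For this class and any designs,

$$\limsup_{n\to\infty}n^{2/3}\,\mathbb E\|\hat g_n-g_0\|_n^2\le12\,(2\tau^2\log2)^{2/3}.$$

### 3.2. Laplace errors

Let the errors have density $e^{-|x|/s}/(2s)$. Then $Q(u)=s\log(1/u)$, so (H) holds with $a=1$ and $\phi(R)\sim s^2R\log(1/R)$. The equation for $r_n$ gives $\log(1/R_n)\sim2\log n/(2+\nu)$. For $0<\nu<2$,

$$\mathcal R_n\sim C_\nu\Big(\frac{2s^2M\log n}{(2+\nu)\,n}\Big)^{2/(2+\nu)}.$$

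### 3.3. Polynomial tails

Suppose $\mathbb P(|\epsilon_1|>b)\sim(s/b)^q$ with $q>2$, as for Student's law. Then (H) holds with $a=1-2/q$, and $\phi(R)\sim(s^2/a)(R/\log(1/R))^a$. For $0<\nu<2q/(q-2)$,

$$\mathcal R_n\sim C_{a\nu}\bigg[\frac{s^2}a\Big(\frac{(2+a\nu)M}{2n\log n}\Big)^{a}\bigg]^{2/(2+a\nu)}.$$

For $\nu>2q/(q-2)$, the risk has order $n^{-1/\nu}$, as it does for normal errors.

Han and Wellner (2019) obtain the classical rate when $\nu<2$ and $q>1+2/\nu$. The display shows that empirical entropy alone cannot give this rate for any finite $q$. Some further assumptions on the class or the design, such as theirs, are needed.
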